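\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\var{\mathrm{var}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}

\begin{document}

\title{Debiasing Beyond the Last Derivative\\ in Single-Index Z-Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of a scalar target in a Z-estimation problem whose $p$ nuisance coefficients enter through a single index. The controls are sub-Gaussian with an otherwise unknown distribution, the Jacobian is uniformly positive definite, and $p\log n=o(n)$. Neither sparsity nor correct specification is assumed. When the moment functions have H\"older smoothness $r$, higher-order Neyman orthogonality leaves a bias of order $(p/n)^{r/2}$. We show that this is not the statistical limit. For $r\ge1$ and a first-step score of smoothness $\max(r,2)$, we construct an estimator whose error is, up to logarithms,
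\[
n^{-1/2}+(\sqrt p/n)^{r/2}+(p/n)^{(r+1)/2},
\]
and we prove a lower bound that matches it up to logarithms for explicit moment functions. For $r\ge2$, the number of controls compatible with $\sqrt n$ inference thus rises from about $n^{(r-1)/r}$ to about $n^{r/(r+1)}$, as if there were one more derivative. The estimator does not run in polynomial time. Assuming that the continuous learning with errors problem is hard, we prove that this is unavoidable: when $p$ is a power of $n$, no polynomial-time estimator improves on $(p/n)^{r/2}$ by a power of $n$ for those moment functions.
\end{abstract}

\section{Introduction}

When a model has many controls, the error in their estimated coefficients biases the estimator of the target parameter. Neyman orthogonality removes the linear part of this bias. \cite{CST26} show how to continue. Their recursion uses independent copies of the data to remove the quadratic part, then the cubic part, and so on, in a general Z-estimation problem. They work out the second-order moment function for single-index M-estimation and leave the corresponding estimator for future work. Each step of such a recursion uses one derivative. With moment functions of smoothness $r$ and a first-step error of order $\sqrt{p/n}$, it stops at a bias of order $(p/n)^{r/2}$. This is also the minimax rate for general functionals of smoothness $r$, so one would expect that nothing more can be done. In this paper we show that, in single-index problems, this expectation is wrong statistically but, under a standard hardness assumption, right computationally.

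We consider a target $\beta_0=a^\top\theta_0+\E[g(X^\top\theta_0,Y)]$, where $\theta_0\in\R^p$ solves $\E[\psi(X^\top\theta_0,Y)X]=0$. This covers a coefficient of a single-index M-estimand and two-step targets with a generated regressor. The known function $g$ has smoothness $r\ge1$ in the index, and the known score $\psi$ has smoothness $\max(r,2)$. We require sub-Gaussian controls, bounded fourth moments, a bounded $\theta_0$, a uniformly positive definite Jacobian, and $p\log n=o(n)$. The distribution of the data need not have any density.

Our first contribution is an estimator whose error is of order
\[
n^{-1/2}+(\sqrt p/n)^{r/2}+(p\log n/n)^{(r+1)/2}.
\]
It is asymptotically normal with the classical sandwich variance whenever the first term dominates and that variance is bounded away from zero. The new ingredient is an estimator of the Taylor \emph{remainder}, which orthogonalization discards. We first replace the empirical distribution by a sub-Gaussian surrogate that reproduces the remainder in every direction. Two independent draws from the surrogate are nearly orthogonal, and this lets us deconvolve the first-step noise at a scale far below the first-step error. The method works even when $g$ has no derivative. For example, the welfare gain $\E[\max(X^\top\theta_0,0)]$ from optimally assigning a treatment with a linear conditional effect can be estimated at the rate $p^{1/4}/\sqrt n+p\log n/n$, with no margin condition.

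Our second contribution is a lower bound that matches this rate up to logarithmic factors, for $p$ between $\log n$ and $n/(\log n)^{r+1}$ in order. It holds for fixed, explicit moment functions. These include the welfare gain in a correctly specified linear regression and, for every $r\ge2$, a coefficient of a convex M-estimand. For $r>1$ and $p=n^\alpha$, the boundary for $\sqrt n$ inference over our class of problems is therefore $\alpha=\min\{2-2/r,\ r/(r+1)\}$, rather than the value $1-1/r$ reached by orthogonalization.

Our third contribution concerns computation, since fitting the surrogate takes a search of exponential size. Under the continuous learning with errors assumption of lattice cryptography, we show that for the same moment functions and $p=n^\alpha$ no polynomial-time estimator improves on $(p/n)^{r/2}$ by a power of $n$. Higher-order orthogonalization then has the best exponent among polynomial-time procedures, while for $r\ge2$ its bias is exactly one order larger than necessary.

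Four lines of research are closest to ours. First, higher-order orthogonal moments and influence functions are developed by \cite{RLTV08}, \cite{MSZ18}, \cite{CST26}, and \cite{BJNW26}. Jackknife corrections with many covariates are studied by \cite{CJM19} and \cite{LSMDW24}; the latter reach $p\approx n^{2/3}$ with three derivatives of the moment functions. In single-index problems we reach $n^{2/3}$ with two derivatives and $n^{3/4}$ with three. Second, the rate $n^{-1/2}+(p/n)^{r/2}$ and its optimality over all $r$-smooth functionals come from the theory of \cite{INK86}, \cite{KZ21}, and \cite{KL23}; see \cite{CK26} for recent upper bounds. The polynomial part of our estimator is taken from these two literatures, and we claim no novelty for it. Third, non-differentiable targets are studied by \cite{LNS99}, \cite{CL11}, and \cite{HP12}. \cite{KVB20} and \cite{LKPMB23} estimate optimal policy values from fewer than $p$ observations when the distribution of the controls is Gaussian or otherwise accessible, the latter by polynomial approximation. Our deconvolution step builds on their observation that near-orthogonality of the controls reduces variance. Here the distribution must be learned from the same $n$ observations, which is the source of the term $(p/n)^{(r+1)/2}$. Our surrogate is a minimum-distance fit in the spirit of \cite{Y85}. Finally, our lower bounds use distributions with a hidden non-Gaussian direction, as in \cite{DKS17} and \cite{BRST21}.

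Section \ref{sec:est} constructs the estimator and gives its asymptotic theory. Section \ref{sec:low} gives the two lower bounds. All proofs are in the Appendix.

\subsection*{Notation}
We write $[N]:=\{1,\dots,N\}$, $t_+:=\max(t,0)$, and $\E_I[f(Z_i)]:=|I|^{-1}\sum_{i\in I}f(Z_i)$. The Euclidean and operator norms are both $\|\cdot\|$. Primes and superscripts $(j)$ on functions denote derivatives in the first argument. We write $a_n\lesssim b_n$ if $|a_n|\le Cb_n$ for all large $n$, where $C$ depends only on the fixed constants of the problem. Asymptotic statements hold along every sequence of distributions satisfying our assumptions.

\section{Surrogate-Debiased Estimator}\label{sec:est}

This section defines two estimators, one based on Taylor corrections alone and one that also estimates the Taylor remainder, and compares their asymptotic linear representations.

\subsection{Model, Deconvolution, and Estimation}

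Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be a random sample from the distribution $P$ of $Z=(X,Y)$, where $X\in\R^p$ and $Y$ collects one or more outcomes. For known functions $\psi$ and $g$ and a known vector $a$, define $\theta_0$ and $\beta_0$ by
\begin{equation}\label{eq:model}
\E[\psi(X^\top\theta_0,Y)X]=0,\qquad \beta_0=a^\top\theta_0+\E[g(X^\top\theta_0,Y)].
\end{equation}
If $\psi=m'$ for a loss $m$, $g=0$, and $a=e_1$, this is the M-estimation problem in Section 3.2 of \cite{CST26}, with the regressor of interest listed first. If $\psi(t,y)=t-y$, $g(t,y)=t_+$, $a=0$, and $Y$ is an inverse-probability-weighted outcome from an experiment with conditional effect $X^\top\theta_0$, then $\beta_0$ is the gain from treating exactly those with a positive conditional effect.

Fix known constants $r\ge1$, $L\ge1$, and $\lambda>0$. For $s\ge1$ and $l:=\lceil s\rceil-1$, let $\cH(s)$ be the class of measurable functions $h(t,y)$ such that
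\[
|h^{(j)}(t,y)|\le L\ \ (1\le j\le l),\qquad |h^{(l)}(t,y)-h^{(l)}(t',y)|\le L|t-t'|^{s-l}.
\]
Thus $\cH(1)$ consists of the $L$-Lipschitz functions. Let $\cQ$ be the set of all distributions $Q$ of $Z$ with $\E_Q[\exp((u^\top X)^2/L^2)]\le2$ for every unit vector $u$. Set
\[
k:=\lceil r\rceil-1,\qquad \bar k:=k\vee1,\qquad \tau:=\sqrt{p\log n/n}.
\]
Take $n$ even for simplicity, and split the sample into halves $I$ and $I^c$. All further splits are into parts of approximately equal size.

\paragraph{Preliminary estimators.}
Split $I^c$ into $I'$ and $I''$. Number the observations in $I'$ consecutively and run the recursion
\[
\theta^{i+1}:=\mathrm{Proj}\big(\theta^i-(\lambda i)^{-1}\psi(X_i^\top\theta^i,Y_i)X_i\big),\qquad\theta^1:=0,
\]
where $\mathrm{Proj}$ is the projection on $\{\|\theta\|\le L\}$. Let $\tilde\theta$ be the last iterate. Let $M$ be the (generalized) inverse of $\tilde J:=\E_{I''}[\psi'(X_i^\top\tilde\theta,Y_i)X_iX_i^\top]$. If $r>1$, let $\tilde\gamma:=a+\E_{I''}[g'(X_i^\top\tilde\theta,Y_i)X_i]$ and $\tilde w:=M\tilde\gamma$. If $r=1$, let $\tilde w:=0$. For $z=(x,y)$, define
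\[
f(t,z):=g(x^\top\tilde\theta+t,y)-(x^\top\tilde w)\,\psi(x^\top\tilde\theta+t,y),\qquad
\rho(t,z):=f(t,z)-\sum_{j=0}^k f^{(j)}(0,z)\frac{t^j}{j!}.
\]
For $r>1$, $f$ is the usual first-order orthogonal moment function and $\rho$ is its Taylor remainder. Hold the preliminary estimators fixed and let $\delta:=\theta_0-\tilde\theta$. Then \eqref{eq:model} gives the identity
\begin{equation}\label{eq:decomp}
\beta_0=a^\top\tilde\theta+\E[f(0,Z)]+A(\delta)+H_P(\delta),
\end{equation}
where
\[
A(u):=a^\top u+\sum_{j=1}^k\frac1{j!}\E[f^{(j)}(0,Z)(X^\top u)^j],\qquad H_Q(u):=\E_Q[\rho(X^\top u,Z)].
\]
We estimate each unknown term in \eqref{eq:decomp} from the half $I$.

\paragraph{The polynomial term.}
For a subsample $S$, define estimators $\widehat\delta_l(S)$ of $\delta$ recursively, starting from $\widehat\delta_0(S):=0$. For $l\ge1$, split $S$ into $S_0,\dots,S_{\bar k}$, let $d_s:=\widehat\delta_{l-1}(S_s)$ for $s\in[\bar k]$, and set
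\[
\widehat\delta_l(S):=d_1-M\sum_{j=0}^{\bar k}\frac1{j!}\E_{S_0}\Big[X_i\,\psi^{(j)}(X_i^\top\tilde\theta,Y_i)\prod_{s=1}^jX_i^\top d_s\Big].
\]
This is a Newton step with every power replaced by a product of independent copies. Now split $I$ into $S_0,\dots,S_{\bar k}$, let $d_s:=\widehat\delta_{\bar k}(S_s)$, and set
\[
\widehat A:=a^\top d_1+\sum_{j=1}^k\frac1{j!}\E_{S_0}\Big[f^{(j)}(0,Z_i)\prod_{s=1}^jX_i^\top d_s\Big].
\]

\paragraph{The remainder term.}
Our treatment of $H_P(\delta)$ rests on the following lemma. It says that a sub-Gaussian average of functions of an index can be estimated without bias, and with controlled variance, at frequencies up to $\sqrt n/p^{1/4}$.

\begin{lem}\label{lem:deconv}
Let $Q\in\cQ$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ vectors in $\R^p$ with mean $\mu$ and $\Omega:=\E[\xi_1\xi_1^\top]$, and let $N$ be an independent Poisson variable with mean $n_0$. Let $F(t,z)$ be entire in $t$ with $|F^{(j)}(0,z)|\le B(z)\omega^j$ for all $j\ge0$, where $\E_Q[B(Z)^2]<\infty$ and $2L^2\|\Omega\|\omega^2\sqrt p\le n_0$. Then
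\begin{equation}\label{eq:D}
\mathcal D(F,Q):=\sum_{S\subset[N]}n_0^{-|S|}\int F^{(|S|)}(0,z)\prod_{i\in S}x^\top\xi_i\,dQ(z)
\end{equation}
has mean $\E_Q[F(X^\top\mu,Z)]$ and variance at most
\[
\frac{L^2\|\Omega\|}{n_0}\E_Q[F'(X^\top\mu,Z)^2]+2\sum_{l\ge2}\Big(\frac{L^2\|\Omega\|\sqrt p}{n_0}\Big)^l\E_Q[F^{(l)}(X^\top\mu,Z)^2].
\]
\end{lem}

The lemma requires a known $Q\in\cQ$, so we fit one. Split $I$ anew into $I_1$ and $I_2$. Let $\mathcal N$ be a $\tau^2$-net of the ball $\{\|u\|\le\tau\}$ with at most $(3/\tau)^p$ points. For $u\in\mathcal N$, let $\bar H(u)$ be the average over $I_1$ of the values $\rho(X_i^\top u,Z_i)$ clipped to $[-\tau^{r-1},\tau^{r-1}]$. The \emph{surrogate} $\widehat Q$ is any element of $\cQ$ that minimizes
\begin{equation}\label{eq:surrogate}
\max_{u\in\mathcal N}|H_Q(u)-\bar H(u)|
\end{equation}
to within $\tau^{r+1}$.\footnote{The functions $(\tilde\theta,\tilde w,u)\mapsto H_Q(u)$, $Q\in\cQ$, are continuous, so they form a separable set under locally uniform convergence. The search can therefore be restricted to a fixed countable subset of $\cQ$, which makes the choice measurable.}

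Fix a real Schwartz function $K$ whose Fourier transform $\int K(t)e^{ist}dt$ equals one near $s=0$ and vanishes for $|s|>1$. Let
\[
\rho_\omega(t,z):=\int\rho(t-s/\omega,z)K(s)\,ds,\qquad \omega:=c_*\sqrt n/p^{1/4},
\]
where $c_*>0$ is a small constant depending only on $(r,L,\lambda)$. Number the observations in $I_2$ consecutively, let $\xi_i:=-M\psi(X_i^\top\tilde\theta,Y_i)X_i$, and let $n_0:=|I_2|/2$. Set $\widehat H:=\mathcal D(\rho_\omega,\widehat Q)$, with $\widehat H:=0$ if $N>|I_2|$.

\paragraph{Aggregation.}
Define
\[
\widehat\beta^O_I:=a^\top\tilde\theta+\E_I[f(0,Z_i)]+\widehat A,\qquad\widehat\beta^S_I:=\widehat\beta^O_I+\widehat H.
\]
Exchanging the roles of $I$ and $I^c$ and averaging gives the \emph{orthogonalized} estimator $\widehat\beta^O$ and the \emph{surrogate-debiased} estimator $\widehat\beta^S$. Let $\widehat V$ be the average over the two halves of the sample variance of $f(0,Z_i)$, $i\in I$. The estimator $\widehat\beta^O$ needs only polynomially many arithmetic operations and evaluations of $\psi$, $g$, and their derivatives.

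\begin{rem}
To see why a surrogate is used, suppose that $Q$ in \eqref{eq:D} were the empirical distribution. The variance of $\mathcal D$ involves all powers of $X^\top\Omega X'$ for independent draws $X$ and $X'$ from $Q$. For $Q\in\cQ$, this product has an exponential tail at scale $\sqrt p$. Under the empirical distribution the two draws coincide with probability $1/n$, and the product is then of order $p$. This limits the frequency to about $\sqrt{n/p}$ and returns the bias $(p/n)^{r/2}$.\qed
\end{rem}

\subsection{Asymptotic Theory}

We use the following conditions. Let $J(\theta):=\E[\psi'(X^\top\theta,Y)XX^\top]$.

\begin{assumption}\label{as:smooth}
We have $g\in\cH(r)$, $\psi\in\cH(r\vee2)$, and $\|a\|\le1$.
\end{assumption}

\begin{assumption}\label{as:dist}
(1) $P\in\cQ$; (2) the first equation in \eqref{eq:model} has a solution with $\|\theta_0\|\le L$; (3) $J(\theta)\succeq\lambda I_p$ whenever $\|\theta\|\le L$; (4) $\E[\psi(X^\top\theta_0,Y)^4]\le L^4$ and $\E[g(X^\top\theta_0,Y)^4]\le L^4$.
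\end{assumption}

\begin{assumption}\label{as:growth}
We have $p\log n=o(n)$.
\end{assumption}

Assumption \ref{as:smooth} concerns only known functions. It allows a kink in $g$ but not in $\psi$, so it excludes first steps such as Huber or quantile regression. Assumption \ref{as:dist} defines our model, which we denote by $\cP$. The controls may be discrete and dependent and may include an intercept. Part (3) makes $\theta_0$ unique in the ball of radius $L$.

For $r>1$, let $\gamma(\theta):=a+\E[g'(X^\top\theta,Y)X]$ and $w_0:=J(\theta_0)^{-1}\gamma(\theta_0)$. For $r=1$, let $w_0:=0$. Define
\[
\phi(Z):=g(X^\top\theta_0,Y)-\E[g(X^\top\theta_0,Y)]-(X^\top w_0)\psi(X^\top\theta_0,Y),\qquad V:=\E[\phi(Z)^2].
\]
For $r>1$, $\phi$ is the classical influence function for fixed $p$. Our main result follows.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:smooth}--\ref{as:growth},
\begin{align}
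\sqrt n(\widehat\beta^S-\beta_0)&=\frac1{\sqrt n}\sum_{i=1}^n\phi(Z_i)+O_P(R_1)+O_P(R_2)+O_P(R_3),\label{eq:S}\\
\sqrt n(\widehat\beta^O-\beta_0)&=\frac1{\sqrt n}\sum_{i=1}^n\phi(Z_i)+O_P(R_1)+O_P(R_4),\label{eq:O}
\end{align}
where
\[
R_1:=\tau^{(r-1)\wedge1},\quad R_2:=\sqrt n\,(\sqrt p/n)^{r/2},\quad R_3:=\sqrt n\,\tau^{r+1},\quad R_4:=\sqrt n\,\tau^r.
\]
In particular,
\[
\widehat\beta^S-\beta_0=O_P\big(n^{-1/2}+(\sqrt p/n)^{r/2}+(p\log n/n)^{(r+1)/2}\big).
\]
If also $r>1$, $R_2+R_3=o(1)$, and $V$ is bounded away from zero, then $\sqrt n(\widehat\beta^S-\beta_0)/\widehat V^{1/2}\to_dN(0,1)$.
\end{thm}

The two representations are easy to compare. We have $R_3/R_4=\tau\to0$ and $R_2/R_4=(\sqrt p\log n)^{-r/2}\to0$, so both new terms are always of smaller order than the term they replace. For $r\ge2$ we also have $R_2\le R_1$. In that case \eqref{eq:S} is the representation \eqref{eq:O} with $r+1$ in place of $r$.

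For M-estimation, the second-order orthogonal moment function of \cite{CST26} involves $m'''$. Theorem \ref{thm:upper} gives a third-order remainder when $m''$ is merely bounded and Lipschitz. It gives a fourth-order remainder when $m'''$ is bounded and Lipschitz as well.

\begin{rem}
There is no conflict with the lower bound $(p/n)^{r/2}$ of \citet[Proposition 2.2]{KL23}. That bound is a worst case over all $r$-smooth functions of $\theta$, whereas our functions are sub-Gaussian averages of functions of an index. The tail condition matters. If $X$ is $\sqrt p$ times a random coordinate vector, then $\E|X^\top\theta|$ is proportional to $\|\theta\|_1$. In the Gaussian sequence model, only a logarithmic gain over the plug-in rate is possible for that functional \citep{CL11}.\qed
\end{rem}

\section{Lower Bounds}\label{sec:low}

This section shows that the rate of $\widehat\beta^S$ cannot be improved beyond logarithms and that, under a hardness assumption, the exponent of $\widehat\beta^O$ cannot be improved in polynomial time.

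Both results hold for fixed moment functions. If $r=1$, let $h(t):=t_+$ and $c_0:=1$. If $r>1$, let $h(t)$ be $c_0t_+^r$ times a smooth, compactly supported function equal to one on $[-1,1]$. Here $c_0>0$ is so small that $h$ satisfies the inequalities defining $\cH(r)$ with $1/2$ in place of $L$. We consider two problems.
\begin{itemize}
\item[(F)] \emph{A functional after least squares}, for $r\ge1$: $\psi(t,y)=t-y$, $g(t,y)=h(t)$, and $a=0$. For $r=1$ this is the welfare gain.
\item[(M)] \emph{A coefficient of an M-estimand}, for $r\ge2$: $\psi(t,y)=t+h(t)-y$, $g=0$, and $a=e_1$. The corresponding loss is strongly convex.
\end{itemize}
Throughout this section, $\lambda\le1/8$ and $L$ exceeds a sufficiently large absolute constant. Both problems then satisfy Assumption \ref{as:smooth}.

\subsection{Minimax Lower Bound}

\begin{thm}\label{thm:lower}
Consider problem (F) or (M). Suppose that $p/\log n\to\infty$ and $p(\log n)^{r+1}=o(n)$. Then there is $c>0$ such that, for all large $n$ and every estimator $\widehat\beta$,
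\[
\sup_{P\in\cP}P\left(|\widehat\beta-\beta_0|\ge c\left[\frac1{\sqrt n}+\Big(\frac{\sqrt p}n\Big)^{r/2}+\Big(\frac p{n\log n}\Big)^{(r+1)/2}\right]\right)\ge\frac14.
\]
\end{thm}

The first term is classical, and the second is the detection boundary of \cite{ITV10}. The third comes from the following family. Write $X=(D,W)$ with $W\in\R^q$ and $q:=p-1$. Under the reference law $P_\circ$, the variables $D$, $W$, and $Y$ are independent, $D$ is a random sign, $W\sim N(0,I_q)$, and $Y\sim N(0,1)$. For a unit vector $v$, let $T:=W^\top v$. For $\sigma,\nu>0$ and $\epsilon\in[0,2/3]$, let $P_{v,\epsilon}$ have density
\begin{equation}\label{eq:family}
\ell_{v,\epsilon}:=\frac{1+\epsilon\chi(D)\cos(\nu T-\vartheta)}{1+\epsilon\bar c}\exp(\sigma TY-\sigma^2T^2/2)
\end{equation}
with respect to $P_\circ$. Here $\vartheta:=\pi(r+1)/2$, and $\chi(D):=1$ in problem (F) and $\chi(D):=D$ in problem (M). The constant $\bar c:=\E_\circ[\chi(D)\cos(\nu T-\vartheta)]$ satisfies $|\bar c|\le e^{-\nu^2/2}$.

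Under $P_{v,\epsilon}$ we have $Y\mid X\sim N(\sigma T,1)$, and the density of the regressors oscillates along $v$. When $\sigma$ and $\epsilon$ are small multiples of $\sqrt{p/n}$, the data do not locate $v$ well enough to reveal the oscillation. The oscillation nevertheless moves the target by about $\epsilon\sigma^r$, up to logarithms. In problem (F), the bound thus holds even when the linear regression is correctly specified with standard normal errors.

\subsection{Computational Lower Bound}

An oscillation of constant amplitude $\epsilon$ moves the target by about $\sigma^r$. We show that detecting it is computationally hard under the next assumption. Algorithms may be randomized, and we ignore rounding of real numbers.

\begin{assumption}\label{as:clwe}
Let $u$ be uniform on the unit sphere of $\R^d$, and let $x_i\sim N(0,I_d)$ and $\varepsilon_i\sim N(0,1)$, all independent. No algorithm with time and sample size polynomial in $d$ distinguishes, with advantage at least $1/3$ for all large $d$, between pairs $(x_i,\varphi_i)$ with
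\[
\varphi_i=6\sqrt d\,x_i^\top u+\varepsilon_i\pmod{2\pi}
\]
and pairs in which the $\varphi_i$ are uniform on $[0,2\pi)$ and independent of everything else.
\end{assumption}

This is the continuous learning with errors problem of \cite{BRST21}, with their parameters $\gamma=6\sqrt{d/2\pi}$ and $\beta=1/\sqrt{2\pi}$. They prove that, when $\gamma\ge2\sqrt d$, $\beta\in(0,1)$, and $\gamma/\beta$ is polynomially bounded, an efficient algorithm for this problem yields an efficient quantum algorithm approximating worst-case lattice problems within polynomial factors.

\begin{thm}\label{thm:comp}
Consider problem (F) or (M) with $p=\lfloor n^\alpha\rfloor$ and $\alpha\in(0,1)$, and fix $\zeta>0$. Under Assumption \ref{as:clwe}, no polynomial-time estimator $\widehat\beta$ satisfies
\[
\inf_{P\in\cP}P\big(|\widehat\beta-\beta_0|\le(p/n)^{r/2}n^{-\zeta}\big)\ge3/4\quad\text{for all large }n.
\]
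\end{thm}

Together, the three theorems determine the power of $n$ at which $\sqrt n$ inference ends in these problems. Let $r>1$, $p=\lfloor n^\alpha\rfloor$ with $\alpha\in(0,1)$, and
\[
\alpha_1:=1-\frac1r,\qquad\alpha_2:=\min\Big\{2-\frac2r,\ \frac r{r+1}\Big\}.
\]
The minimum equals $r/(r+1)$ exactly when $r\ge\sqrt2$. If $\alpha<\alpha_1$, the polynomial-time estimator $\widehat\beta^O$ is asymptotically linear. If $\alpha_1<\alpha<\alpha_2$, then $\widehat\beta^S$ is asymptotically linear, but under Assumption \ref{as:clwe} no polynomial-time estimator is uniformly $\sqrt n$-consistent. If $\alpha>\alpha_2$, no estimator is uniformly $\sqrt n$-consistent.

\begin{thebibliography}{99}
\bibitem[Bonhomme et al.(2026)]{BJNW26} Bonhomme, S., K. Jochmans, W. Newey, and M. Weidner (2026): ``Higher-order Neyman orthogonality in moment-condition models,'' arXiv:2605.10842.
\bibitem[Brakerski and D\"ottling(2020)]{BD20} Brakerski, Z. and N. D\"ottling (2020): ``Hardness of LWE on general entropic distributions,'' \emph{EUROCRYPT}.
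\bibitem[Bruna et al.(2021)]{BRST21} Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021): ``Continuous LWE,'' \emph{STOC}.
\bibitem[Cai and Low(2011)]{CL11} Cai, T. and M. Low (2011): ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Annals of Statistics}, 39.
\bibitem[Cattaneo et al.(2019)]{CJM19} Cattaneo, M., M. Jansson, and X. Ma (2019): ``Two-step estimation and inference with possibly many included covariates,'' \emph{Review of Economic Studies}, 86.
\bibitem[Chang and Kuchibhotla(2026)]{CK26} Chang, W. and A. Kuchibhotla (2026): ``Sharp debiasing for smooth functional estimation in Banach spaces,'' arXiv:2604.01470.
\bibitem[Chetverikov et al.(2026)]{CST26} Chetverikov, D., J. R.-V. S{\o}rensen, and A. Tsyvinski (2026): ``Triple/double-debiased Lasso,'' arXiv:2603.20134.
\bibitem[Diakonikolas et al.(2017)]{DKS17} Diakonikolas, I., D. Kane, and A. Stewart (2017): ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' \emph{FOCS}.
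\bibitem[Hirano and Porter(2012)]{HP12} Hirano, K. and J. Porter (2012): ``Impossibility results for nondifferentiable functionals,'' \emph{Econometrica}, 80.
\bibitem[Ibragimov et al.(1986)]{INK86} Ibragimov, I., A. Nemirovskii, and R. Khas'minskii (1986): ``Some problems on nonparametric estimation in Gaussian white noise,'' \emph{Theory of Probability and Its Applications}, 31.
\bibitem[Ingster et al.(2010)]{ITV10} Ingster, Y., A. Tsybakov, and N. Verzelen (2010): ``Detection boundary in sparse regression,'' \emph{Electronic Journal of Statistics}, 4.
\bibitem[Koltchinskii and Li(2023)]{KL23} Koltchinskii, V. and M. Li (2023): ``Functional estimation in high-dimensional and infinite-dimensional models,'' arXiv:2310.16129.
\bibitem[Koltchinskii and Zhilova(2021)]{KZ21} Koltchinskii, V. and M. Zhilova (2021): ``Efficient estimation of smooth functionals in Gaussian shift models,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57.
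\bibitem[Kong et al.(2020)]{KVB20} Kong, W., G. Valiant, and E. Brunskill (2020): ``Sublinear optimal policy value estimation in contextual bandits,'' \emph{AISTATS}.
\bibitem[Lee et al.(2023)]{LKPMB23} Lee, J., W. Kong, A. Pacchiano, V. Muthukumar, and E. Brunskill (2023): ``Estimating optimal policy value in general linear contextual bandits,'' arXiv preprint.
\bibitem[Lepski et al.(1999)]{LNS99} Lepski, O., A. Nemirovski, and V. Spokoiny (1999): ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related Fields}, 113.
\bibitem[Lin et al.(2024)]{LSMDW24} Lin, L., F. Su, W. Mou, P. Ding, and M. Wainwright (2024): ``When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators,'' arXiv:2411.02909.
\bibitem[Mackey et al.(2018)]{MSZ18} Mackey, L., V. Syrgkanis, and I. Zadik (2018): ``Orthogonal machine learning: Power and limitations,'' \emph{ICML}.
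\bibitem[Nemirovski et al.(2009)]{NJLS09} Nemirovski, A., A. Juditsky, G. Lan, and A. Shapiro (2009): ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM Journal on Optimization}, 19.
\bibitem[Robins et al.(2008)]{RLTV08} Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008): ``Higher order influence functions and minimax estimation of nonlinear functionals,'' \emph{IMS Collections}, 2.
\bibitem[Yatracos(1985)]{Y85} Yatracos, Y. (1985): ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Annals of Statistics}, 13.
\end{thebibliography}

\appendix
\part*{Appendix}
\section{Proofs for Results from Main Text}

Under any $Q\in\cQ$, the $L_s$ norm of $u^\top X$ is at most $C_sL\|u\|$ for each fixed $s$. We combine this fact with H\"older's inequality without further comment.

\begin{proof}[Proof of Lemma \ref{lem:deconv}]
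For $b\ne0$ we have $|b^\top X|\le(b^\top X)^2/(L\|b\|)^2+L^2\|b\|^2/4$, and so
\begin{equation}\label{eq:mgf}
\E_Q[\exp(|b^\top X|)]\le2\exp(L^2\|b\|^2/4).
\end{equation}
This has two consequences. First, averaging over $b\sim N(0,2tI_p)$ shows that $\E_Q[\exp(t\|X\|^2)]<\infty$ for $t<L^{-2}$. Second, let $Z'$ be an independent draw from $Q$ and let $\kappa:=L^2\|\Omega\|\sqrt p$, which we may assume to be positive. Then
\[
\E_Q[\exp(2|X^\top\Omega X'|/\kappa)]\overset{(i)}{\le}2\E_Q[\exp(\|X'\|^2/(pL^2))]\overset{(ii)}{\le}4,
\]
where (i) is \eqref{eq:mgf} applied conditionally on $X'$ and (ii) is Jensen's inequality over the coordinates. Since $(2l)!\le4^l(l!)^2$, it follows that
\begin{equation}\label{eq:inner}
(\E_Q[|X^\top\Omega X'|^{2l}])^{1/2}\le2\,l!\,\kappa^l\quad\text{for all }l\ge1.
\end{equation}

Define $\pi_j(x)$ by $\sum_js^j\pi_j(x)=\prod_{i\le N}(1+sx^\top\xi_i/n_0)$, and let $G(z):=\sum_jF^{(j)}(0,z)\pi_j(x)$. Then $\mathcal D(F,Q)=\int G\,dQ$. For any integrable function $b$, we have $\E[\prod_{i\le N}(1+b(\xi_i))]=\exp(n_0\E[b(\xi_1)])$. Because $\sum_j|F^{(j)}(0,z)\pi_j(x)|\le B(z)\prod_{i\le N}(1+\omega|x^\top\xi_i|/n_0)$, the $L_2$ norm of this sum is at most
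\[
B(z)\exp\big(\omega\|\Omega\|^{1/2}\|x\|+\|x\|^2/(4L^2)\big).
\]
This bound is $Q$-integrable by the Cauchy--Schwarz inequality. We may therefore exchange expectations with the sums over $j$ and with the integrals over $Q$.

The same product formula gives
\[
\E\Big[\sum_js^j\pi_j(x)\sum_{j'}t^{j'}\pi_{j'}(x')\Big]=\exp\big(sx^\top\mu+tx'^\top\mu+st\,x^\top\Omega x'/n_0\big).
\]
Comparing coefficients, we find $\E[\pi_j(x)]=(x^\top\mu)^j/j!$ and
\[
\E[\pi_j(x)\pi_{j'}(x')]=\sum_{l\le j\wedge j'}\frac{(x^\top\Omega x')^l}{l!\,n_0^l}\frac{(x^\top\mu)^{j-l}}{(j-l)!}\frac{(x'^\top\mu)^{j'-l}}{(j'-l)!}.
\]
Summing the absolutely convergent Taylor series yields $\E[G(z)]=F(x^\top\mu,z)$ and
\[
\mathrm{cov}(G(z),G(z'))=\sum_{l\ge1}\frac{(x^\top\Omega x')^l}{l!\,n_0^l}F^{(l)}(x^\top\mu,z)F^{(l)}(x'^\top\mu,z').
\]
Now integrate over $z$ and $z'$. The term $l=1$ gives
\[
\|\Omega^{1/2}\E_Q[F'(X^\top\mu,Z)X]\|^2/n_0\le L^2\|\Omega\|\E_Q[F'(X^\top\mu,Z)^2]/n_0.
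\]
For $l\ge2$, the Cauchy--Schwarz inequality and \eqref{eq:inner} bound the integral of the absolute value of the $l$th term by $2(\kappa/n_0)^l\E_Q[F^{(l)}(X^\top\mu,Z)^2]$. Adding these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We condition on the observations in $I^c$ and work on the event in Lemma \ref{lem:pilot}. All bounds below are uniform on that event, so the resulting $O_P$ statements also hold unconditionally. Write $\eta:=R_1$ and note that $\tau\le\eta$, $\tau^{r-1}\le\eta$, and $\eta\,\tau^{r\vee2}=\tau^{r+1}$.

Let $B(z):=1+|x^\top\tilde w|$. By Assumption \ref{as:smooth}, $|f^{(j)}|\lesssim B$ for $j\in[k]$, and $f^{(k)}$ is $(r-k)$-H\"older with constant $\lesssim B$. For $1<r<2$ this uses that $\psi'$ is both bounded and Lipschitz. Hence
\begin{equation}\label{eq:rho}
|\rho^{(j)}(t,z)|\lesssim B(z)|t|^{r-j}\quad(0\le j\le k)
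\end{equation}
and $|\rho(t,z)-\rho(t',z)|\lesssim B(z)(|t|+|t'|)^{r-1}|t-t'|$. Therefore, for all $Q\in\cQ$ and $\|u\|,\|u'\|\le\tau$,
\begin{equation}\label{eq:H}
\E_Q[\rho(X^\top u,Z)^2]\lesssim\tau^{2r},\qquad|H_Q(u)-H_Q(u')|\lesssim\tau^{r-1}\|u-u'\|.
\end{equation}

\medskip\noindent{\bf Step 1: the leading term.}
For $r>1$, we have $\|J(\tilde\theta)-J(\theta_0)\|\lesssim\tau$ and $\|\gamma(\tilde\theta)-\gamma(\theta_0)\|\lesssim\eta$ by Assumption \ref{as:smooth}. Lemma \ref{lem:pilot} then gives $\|\tilde w-w_0\|\lesssim\eta$. For $r=1$, $\tilde w=w_0$. As $g$ and $\psi$ are Lipschitz, it follows that
\begin{equation}\label{eq:L2}
\var(f(0,Z)-\phi(Z))\lesssim\eta^2.
\end{equation}
By Chebyshev's inequality, $\E_I[f(0,Z_i)]-\E[f(0,Z)]=\E_I[\phi(Z_i)]+O_P(\eta/\sqrt n)$.

\medskip\noindent{\bf Step 2: the polynomial term.}
Let
\[
\Phi(u):=u-M\sum_{j=0}^{\bar k}\frac1{j!}\E[X\psi^{(j)}(X^\top\tilde\theta,Y)(X^\top u)^j].
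\]
Since the subsamples are independent, the mean $\mu_l$ of $\widehat\delta_l(S)$ satisfies $\mu_l=\Phi(\mu_{l-1})$, with $\mu_0=0$. For $\|u\|\le\tau$, we have $\|\nabla\Phi(u)\|\lesssim\|I_p-MJ(\tilde\theta)\|+\tau\lesssim\tau$. Taylor's theorem and \eqref{eq:model} give $\|\Phi(\delta)-\delta\|\lesssim\tau^{r\vee2}$. Thus, as long as $\|\mu_{l-1}\|\le\tau$,
\[
\|\mu_l-\delta\|\lesssim\tau\|\mu_{l-1}-\delta\|+\tau^{r\vee2}.
\]
Because $\|\delta\|\le\tau/2$ and $\bar k+1\ge r\vee2$, induction shows that, for large $n$,
\begin{equation}\label{eq:mu}
\|\mu_l\|\le\tau\ \ (l\le\bar k),\qquad\|\mu_1-\delta\|\lesssim\tau^2,\qquad\|\mu_{\bar k}-\delta\|\lesssim\tau^{r\vee2}.
\end{equation}

Every subsample in the recursion has size of order $n$. We claim that $\var(e^\top\widehat\delta_l(S))\lesssim1/n$ for all unit vectors $e$ and all $l\le\bar k$. This holds for $l=0$. If it holds for $l-1$, then $e^\top d_1$ has variance $\lesssim1/n$. So does the term $j=0$, which is an average of i.i.d.\ variables with bounded variance. So do the terms $j\ge1$, by Lemma \ref{lem:prod} with $b(Z)=(e^\top MX)\psi^{(j)}(X^\top\tilde\theta,Y)$. This proves the claim.

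Next, $\nabla A(0)$ equals $\gamma(\tilde\theta)-J(\tilde\theta)\tilde w$ if $r>1$ and equals $a$ if $r=1$. By Lemma \ref{lem:pilot}, $\|\nabla A(u)\|\lesssim\eta$ for $\|u\|\le\tau$ in both cases. Since $\E[\widehat A]=A(\mu_{\bar k})$, \eqref{eq:mu} gives $|\E[\widehat A]-A(\delta)|\lesssim\eta\,\tau^{r\vee2}=\tau^{r+1}$.

The part of $\widehat A$ that is of degree one has conditional mean $\nabla A(0)^\top d_1$ given $d_1$, and this has variance $\lesssim\eta^2/n$. By Lemma \ref{lem:prod}, the expected conditional variance of that part is $\lesssim\tau^2/n$, and so is the variance of each term with $j\ge2$. Hence
\[
\widehat A-A(\delta)=O_P(\tau^{r+1}+\eta/\sqrt n).
\]

\medskip\noindent{\bf Step 3: the surrogate.}
Fix $u\in\mathcal N$. By \eqref{eq:H}, clipping changes the mean of $\rho(X^\top u,Z)$ by at most $\E[\rho(X^\top u,Z)^2]/\tau^{r-1}\lesssim\tau^{r+1}$. By Bernstein's inequality, with probability at least $1-2n^{-2p}$,
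\[
|\bar H(u)-\E[\bar H(u)]|\lesssim\tau^r\sqrt{p\log n/n}+\tau^{r-1}p\log n/n=2\tau^{r+1}.
\]
As $|\mathcal N|\le n^p$ for large $n$, the criterion \eqref{eq:surrogate} is $\lesssim\tau^{r+1}$ at $Q=P$ with probability $1-o(1)$. Since $P\in\cQ$, the same is then true at $Q=\widehat Q$. The Lipschitz bound in \eqref{eq:H}, applied to both $P$ and $\widehat Q$, extends this from the net to the ball:
\begin{equation}\label{eq:unif}
\sup_{\|u\|\le\tau}|H_{\widehat Q}(u)-H_P(u)|\lesssim\tau^{r+1}\quad\text{with probability }1-o(1).
\end{equation}

\medskip\noindent{\bf Step 4: deconvolution.}
Condition also on $I_1$, which fixes $\widehat Q$. The event $N>|I_2|$ has probability $o(1)$, so we may analyze $\mathcal D(\rho_\omega,\widehat Q)$ built from an infinite i.i.d.\ sequence $\xi_i$. These vectors have mean $\Phi(0)=\mu_1$ and $\|\Omega\|\lesssim1$. Choose $c_*$ so small that $2L^2\|\Omega\|\omega^2\sqrt p\le n_0$. Since $\rho^{(j)}(0,z)=0$ for $j\le k$, Lemma \ref{lem:smooth} gives $|\rho_\omega^{(j)}(0,z)|\le CB(z)\omega^{j-r}$ for all $j\ge0$. Hence Lemma \ref{lem:deconv} applies. On the event \eqref{eq:unif}, the bias satisfies
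\begin{align*}
|\E_{\widehat Q}[\rho_\omega(X^\top\mu_1,Z)]-H_P(\delta)|
&\overset{(i)}{\lesssim}\omega^{-r}+|H_{\widehat Q}(\mu_1)-H_P(\mu_1)|+|H_P(\mu_1)-H_P(\delta)|\\
&\overset{(ii)}{\lesssim}\omega^{-r}+\tau^{r+1},
\end{align*}
where (i) uses Lemma \ref{lem:smooth} and (ii) uses \eqref{eq:H}, \eqref{eq:mu}, and \eqref{eq:unif}.

For the variance, let $b_l:=\E_{\widehat Q}[\rho_\omega^{(l)}(X^\top\mu_1,Z)^2]$. Since $1/\omega\lesssim\tau$, Lemma \ref{lem:smooth} and \eqref{eq:rho} give $b_l\lesssim\tau^{2(r-l)}$ for $l\le k$ and $b_l\le C\omega^{2(l-r)}$ for $l>k$. In the bound of Lemma \ref{lem:deconv}, the term $l=1$ is therefore $\lesssim\tau^{2(r-1)}/n\le\eta^2/n$; this includes the case $r=1$, where $b_1\lesssim1$. Each term with $2\le l\le k$ is $\lesssim p/n^2\le\eta^2/n$. The remaining terms sum to at most $C\sum_l(2\omega^2)^{-l}\omega^{2(l-r)}\lesssim\omega^{-2r}$. Since $\omega^{-r}\lesssim(\sqrt p/n)^{r/2}$, we conclude that
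\[
\widehat H-H_P(\delta)=O_P\big(\tau^{r+1}+(\sqrt p/n)^{r/2}+\eta/\sqrt n\big).
\]

\medskip\noindent{\bf Step 5: conclusion.}
Substituting Steps 1, 2, and 4 into \eqref{eq:decomp} and averaging over the two halves gives \eqref{eq:S}. Using $|H_P(\delta)|\lesssim\tau^r$, which follows from \eqref{eq:H}, in place of Step 4 gives \eqref{eq:O}. Assumption \ref{as:dist} implies $\E[|\phi(Z)|^3]\lesssim1$. This yields the stated rate and, when $V$ is bounded away from zero, Lyapunov's condition. It also shows that the sample variance of $\phi(Z_i)$ on each half is $V+o_P(1)$. For $r>1$ we have $\eta\to0$, so \eqref{eq:L2} gives $\widehat V=V+o_P(1)$. The last claim follows by Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use Le Cam's argument. Suppose that $\beta_0$ is constant under each of two priors on $\cP$, that the two values differ by $\Delta$, and that the two laws of the sample are within total variation distance $1/2$. Then every estimator errs by at least $\Delta/2$ with probability at least $1/4$ under some $P\in\cP$. It suffices to find such priors for each of the three terms. All laws below belong to $\cP$ by Lemma \ref{lem:sep} and the first paragraph of its proof.

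\emph{Third term.} Take $\sigma=\epsilon=c_1\sqrt{p/n}$ and $\nu=4\sqrt{\log n}$, and compare $P_{v,\epsilon}$ with $P_{v,0}$ for uniform $v$. The total variation distance tends to zero by Lemma \ref{lem:tv}. Since $\sigma\nu^{r+1}\to0$, Lemma \ref{lem:sep} gives $\Delta\gtrsim(\sigma/\nu)^{r+1}\gtrsim(p/(n\log n))^{(r+1)/2}$.

\emph{Second term.} For $r\ge2$ this term is at most $n^{-1/2}$, so we only need problem (F). Take $\sigma^2=c_2\sqrt p/n$ and compare $P_\circ$ with $P_{v,0}$ for uniform $v$. The targets are zero and, by \eqref{eq:null}, a quantity of order $\sigma^r$. With $T':=W^\top v'$ and $\varrho:=v^\top v'$,
\[
\E_\circ[\ell_{v,0}\ell_{v',0}]=\E_\circ[e^{\sigma^2TT'}]=\big((1-\sigma^2\varrho)^2-\sigma^4\big)^{-1/2}\le\exp(\sigma^2\varrho+C\sigma^4).
\]
For independent uniform $v$ and $v'$, we have $\E[e^{t\varrho}]\le e^{t^2/(2q)}$. The chi-square divergence between the two laws of the sample is thus at most $\exp(n^2\sigma^4/(2q)+Cn\sigma^4)-1$. This is below one for small $c_2$, so the total variation distance is at most $1/2$.

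\emph{First term.} In problem (F), the map $\sigma\mapsto\E[h(\sigma T)]$ is smooth on $(0,1)$ and is not constant, by \eqref{eq:null}. Pick $\sigma_0\in(0,1)$ where its derivative is not zero. Compare $P_{v,0}$ for a fixed $v$ at $\sigma_0$ and at $\sigma_0+n^{-1/2}$. In problem (M), let $X$ be distributed as under $P_\circ$ and let $Y\mid X\sim N(bD+h(bD),1)$, so that $\theta_0=be_1$. Compare $b=0$ with $b=n^{-1/2}/2$. In both cases the Kullback--Leibler divergence between the samples is at most $1/2$, and Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Suppose that such an estimator exists. We use it to violate Assumption \ref{as:clwe}. Call the two cases in that assumption \emph{planted} and \emph{null}. Let $n$ be a fixed power of $d$, so large that
\begin{equation}\label{eq:nd}
p^{-1/2}+\sqrt{p/n}+n^{-\zeta}\le d^{-(r+1)}\quad\text{for all large }d.
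\end{equation}
We transform $3n$ pairs $(x_i,\varphi_i)$ into a sample from \eqref{eq:family}. Each step can fail with probability $o(1)$, in which case we answer arbitrarily.

\medskip\noindent{\bf Step 1: a partly known direction.}
Let $\Gamma:=N(0,(49d/q)I_q)$, and draw $\varrho$ distributed as the norm of a vector from $\Gamma$. With probability $1-o(1)$, $\varrho\ge6\sqrt d$. Append $q-d$ fresh standard normal coordinates to each $x_i$, and add $(\varrho^2-36d)^{1/2}$ times the first of them to $\varphi_i$. Apply one uniformly random rotation to all the extended vectors and call the results $W_i$.

In the planted case, $\varphi_i=W_i^\top s_2+\varepsilon_i$ modulo $2\pi$, where $s_2$ has norm $\varrho$ and a uniform direction, and the $W_i$ are standard normal and independent of $s_2$. Up to $o(1)$ in total variation, we may take $s_2\sim\Gamma$. In the null case, let $s_2\sim\Gamma$ be an independent vector used only in the analysis.

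Now draw $s_1\sim\Gamma$, add $W_i^\top s_1$ to $\varphi_i$, and let $s:=s_1+s_2$. In the planted case, $\varphi_i=W_i^\top s+\varepsilon_i$ modulo $2\pi$. In the null case, the angles remain uniform and independent.

\medskip\noindent{\bf Step 2: the regressors.}
Draw random signs $D_i$, and retain $X_i=(D_i,W_i)$ with probability $(1+\chi(D_i)\cos(\varphi_i-\vartheta))/2$. Given $X_i$, $s_1$, and $s_2$, the retention probability is
\[
\big(1+\epsilon\chi(D_i)\cos(W_i^\top s-\vartheta)\big)/2,
\]
with $\epsilon=e^{-1/2}<2/3$ in the planted case and $\epsilon=0$ in the null case. Keep the first $n$ retained vectors. With an unlimited supply of pairs, these would be i.i.d.\ given $(s_1,s_2)$, with the law of $X$ under $P_{v,\epsilon}$ for $v=s/\|s\|$ and $\nu=\|s\|$. The first $3n$ pairs suffice with probability $1-o(1)$.

\medskip\noindent{\bf Step 3: the outcomes.}
We must generate outcomes that depend on $s$ while knowing only $s_1$. We do so by splitting Gaussian noise, a device used in lattice cryptography by \cite{BD20}. Let $\mathbf W$ be the $n\times q$ matrix of the kept $W_i$. It is a submatrix of a $3n\times q$ standard Gaussian matrix, so $\|\mathbf W\|^2\le16n$ with probability $1-o(1)$. Let $\bar\sigma:=\sqrt{q/(16n)}$ and $b:=\bar\sigma/\sqrt{98d}$, and generate the vector of outcomes as
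\[
\mathbf Y\sim N\big(2b\mathbf Ws_1,\ I_n-\mathbf W\mathbf W^\top/(16n)\big).
\]
The Gaussian vector $s_1-s_2$ is independent of $s$, and the law of the regressors depends on $(s_1,s_2)$ only through $s$. Hence $b(s_1-s_2)\sim N(0,I_q/(16n))$ given $s$ and the regressors. Since $2s_1=s+(s_1-s_2)$, the conditional law of $\mathbf Y$ given $s$ and the regressors is $N(b\mathbf Ws,I_n)$. Up to $o(1)$ in total variation, we have thus produced a random sample from $P_{v,\epsilon}$, given $s$, with $\sigma=b\|s\|$.

\medskip\noindent{\bf Step 4: the test.}
We have $\nu/\sqrt{98d}=\sigma/\bar\sigma=1+O_P(p^{-1/2})$. By \eqref{eq:nd}, Lemma \ref{lem:sep} applies with probability $1-o(1)$. Let $\bar\beta:=c_0\bar\sigma^r\E[T_+^r]$ in problem (F) and $\bar\beta:=0$ in problem (M). In the null case, Lemma \ref{lem:sep} and \eqref{eq:nd} give $\beta_0-\bar\beta=O_P(\bar\sigma^rd^{-(r+1)})$. In the planted case, they give $|\beta_0-\bar\beta|\gtrsim\bar\sigma^rd^{-(r+1)/2}$ with probability $1-o(1)$. In both cases, $|\widehat\beta-\beta_0|\lesssim\bar\sigma^rd^{-(r+1)}$ with probability at least $3/4-o(1)$.

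Answer ``planted'' when $|\widehat\beta-\bar\beta|>\bar\sigma^rd^{-3(r+1)/4}$. This test runs in time polynomial in $d$ and has advantage at least $1/2-o(1)$, contradicting Assumption \ref{as:clwe}.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lem}\label{lem:pilot}
Under Assumptions \ref{as:smooth}--\ref{as:growth}, with probability $1-o(1)$ we have $\|\delta\|\le\tau/2$, $\|\tilde J-J(\tilde\theta)\|\le\tau$, and, if $r>1$, $\|\tilde\gamma-\gamma(\tilde\theta)\|\le\tau$. On this event, $\|M\|+\|\tilde w\|\lesssim1$, $\|I_p-MJ(\tilde\theta)\|\lesssim\tau$, and, if $r>1$, $\|\gamma(\tilde\theta)-J(\tilde\theta)\tilde w\|\lesssim\tau$.
\end{lem}

\begin{proof}
For $\|\theta\|\le L$, we have $\E[\psi(X^\top\theta,Y)^4]\lesssim1$ and hence $\E[\|\psi(X^\top\theta,Y)X\|^2]\le Cp$. Integrating $J$ along the segment from $\theta_0$ to $\theta$ gives $(\theta-\theta_0)^\top\E[\psi(X^\top\theta,Y)X]\ge\lambda\|\theta-\theta_0\|^2$. As in \cite{NJLS09}, $a_i:=\E[\|\theta^i-\theta_0\|^2]$ therefore satisfies
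\[
a_{i+1}\le(1-2/i)a_i+Cp/(\lambda i)^2.
\]
Starting from $a_2\le4L^2$, induction gives $a_i\le C'p/i$ with $C':=\max(8L^2,C/\lambda^2)$. Thus $\|\delta\|=O_P(\sqrt{p/n})$.

Given $\tilde\theta$, the variables $\psi'(X_i^\top\tilde\theta,Y_i)(u^\top X_i)^2$, $i\in I''$, are i.i.d.\ and sub-exponential, uniformly over unit vectors $u$. Bernstein's inequality and a $1/4$-net of the sphere with at most $9^p$ points give $\|\tilde J-J(\tilde\theta)\|=O_P(\sqrt{p/n})$. Chebyshev's inequality gives the same rate for $\tilde\gamma-\gamma(\tilde\theta)$. Since $\sqrt{p/n}=o(\tau)$, the first claim follows. The second follows from $J(\tilde\theta)\succeq\lambda I_p$, $\|\gamma(\tilde\theta)\|\lesssim1$, and $\tilde J\tilde w=\tilde\gamma$.
\end{proof}

\begin{lem}\label{lem:prod}
Let $P\in\cQ$, $\E[b(Z)^4]\lesssim1$, and $|S|\gtrsim n$, and fix $j\ge1$. Let $d_1,\dots,d_j$ be independent of each other and of the observations in $S$, with $\|\E[d_s]\|\le\tau$ and $\|\mathrm{cov}(d_s)\|\lesssim1/n$. Then $G:=\E_S[b(Z_i)\prod_{s=1}^jX_i^\top d_s]$ satisfies
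\[
\E[\var(G\mid d_1,\dots,d_j)]\lesssim\tau^{2j}/n,\qquad\var(\E[G\mid d_1,\dots,d_j])\lesssim\tau^{2j-2}/n.
\]
\end{lem}

\begin{proof}
We have $\E[\|d_s\|^2]\lesssim\tau^2+p/n\lesssim\tau^2$. The conditional variance is $\lesssim\prod_s\|d_s\|^2/n$, so independence gives the first bound. The conditional mean is a multilinear form in $(d_1,\dots,d_j)$ bounded by $C\prod_s\|d_s\|$. Its variance in $d_s$, with the other arguments fixed, is thus $\lesssim\prod_{s'\ne s}\|d_{s'}\|^2/n$. The Efron--Stein inequality gives the second bound.
\end{proof}

\begin{lem}\label{lem:smooth}
Suppose that $\rho^{(k)}(\cdot,z)$ is $(r-k)$-H\"older with constant $B(z)$. Then $\rho_\omega(\cdot,z)$ is entire and, for a constant $C$ depending only on $r$ and $K$ and for all real $t$,
\[
|\rho_\omega^{(j)}(t,z)-\rho^{(j)}(t,z)|\le CB(z)\omega^{j-r}\ \ (j\le k),\qquad|\rho_\omega^{(j)}(t,z)|\le CB(z)\omega^{j-r}\ \ (j>k).
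\]
\end{lem}

\begin{proof}
The kernel $K$ integrates to one and all its moments of positive order vanish. For $j\le k$, expand $\rho^{(j)}(t-s/\omega,z)$ around $t$ to order $k-j$. The remainder is at most $B(z)|s/\omega|^{r-j}$, which gives the first bound. Since $\int K'=0$,
\[
|\rho_\omega^{(k+1)}(t,z)|=\omega\Big|\int\big(\rho^{(k)}(t-s/\omega,z)-\rho^{(k)}(t,z)\big)K'(s)\,ds\Big|\le CB(z)\omega^{k+1-r}.
\]
Thus $\rho_\omega^{(k+1)}(\cdot,z)$ is bounded and has Fourier transform supported in $[-\omega,\omega]$. Any such function $F$ is entire and satisfies $\sup_t|F'(t)|\le\omega\sup_t|F(t)|$ on the real line, by Bernstein's inequality for functions of exponential type. Iterating gives the second bound.
\end{proof}

\begin{lem}\label{lem:sep}
Consider problem (F) or (M), and suppose that $\nu\to\infty$ and $\sigma\nu^{r+1}\to0$. Then eventually, for all $v$ and all $\epsilon\in[0,2/3]$, the law $P_{v,\epsilon}$ belongs to $\cP$, its target $\beta(\epsilon)$ does not depend on $v$, and
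\[
|\beta(\epsilon)-\beta(0)|\gtrsim\epsilon\sigma^r\nu^{-r-1}.
\]
Moreover, $\beta(0)=0$ in problem (M), while in problem (F), with $T\sim N(0,1)$,
\begin{equation}\label{eq:null}
\beta(0)=\E[h(\sigma T)]=c_0\sigma^r\E[T_+^r]+O(\sigma^{r+1}).
\end{equation}
\end{lem}

\begin{proof}
If $\epsilon=0$ or $\nu$ is large, the density of $X$ relative to its law under $P_\circ$ lies in $[1/4,2]$. Hence $X$ is sub-Gaussian with an absolute constant. Since $\psi'\in[1/2,3/2]$, we have $I_p/8\preceq J(\theta)\preceq3I_p$ for all $\theta$, so $\theta_0$ exists and is unique. If $\sigma\le1$, then $\|\theta_0\|\le8\|\E[YX]\|$ and the fourth moments in Assumption \ref{as:dist} are bounded by absolute constants. Thus $P_{v,\epsilon}\in\cP$. By rotation invariance, the target does not depend on $v$.

Below, $T\sim N(0,1)$. Rotating the contour to $t=e^{i\pi/8}s/\nu$ and using dominated convergence, we get
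\[
\nu^{r+1}\int_0^\infty t^re^{-t^2/2+i\nu t}dt\to e^{i\pi(r+1)/8}\int_0^\infty s^r\exp(-e^{-3i\pi/8}s)\,ds=\Gamma(r+1)e^{i\vartheta}.
\]
Also, $|h(t)|\lesssim|t|^r$ and $|h(t)-c_0t_+^r|\lesssim|t|^{r+1}$ for all $t$. Since $\sigma\nu^{r+1}\to0$, it follows that
\begin{equation}\label{eq:fourier}
\E[h(sT)\cos(\nu T-\vartheta)]\gtrsim\sigma^r\nu^{-r-1}\quad\text{uniformly over }s\in[\sigma/2,2\sigma].
\end{equation}

In problem (F), $\theta_0=(0,\sigma v)$ for every $\epsilon$. This gives \eqref{eq:null} and
\[
\beta(\epsilon)-\beta(0)=\frac\epsilon{1+\epsilon\bar c}\big(\E[h(\sigma T)\cos(\nu T-\vartheta)]-\bar c\,\E[h(\sigma T)]\big).
\]
The last product is $O(\sigma^re^{-\nu^2/2})$, so \eqref{eq:fourier} gives the claim.

In problem (M), we have $|\E[h(sT)T]|\le s/2$ for $s>0$. Hence the equation $s+\E[h(sT)T]=\sigma$ has a solution $s\in[\sigma/2,2\sigma]$, and it satisfies $|s-\sigma|\lesssim\sigma^r$. The vector $\theta^\circ:=(0,sv)$ solves the moment equation under $P_{v,0}$, so $\beta(0)=0$. Under $P_\circ$, we have $\E_\circ[DX\mid W]=e_1$, and here $\bar c=0$. Therefore, under $P_{v,\epsilon}$,
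\[
\E[\psi(X^\top\theta^\circ,Y)X]=\epsilon be_1,\qquad b:=\E\big[\big((s-\sigma)T+h(sT)\big)\cos(\nu T-\vartheta)\big].
\]
Since $|\E[T\cos(\nu T-\vartheta)]|\le\nu e^{-\nu^2/2}$, \eqref{eq:fourier} gives $b\gtrsim\sigma^r\nu^{-r-1}$. Let $\bar J$ be the average of $J$ over the segment from $\theta^\circ$ to $\theta_0$. Then $\theta_0-\theta^\circ=-\epsilon b\bar J^{-1}e_1$, and so $|\beta(\epsilon)|=\epsilon b\,e_1^\top\bar J^{-1}e_1\ge\epsilon b/3$.
\end{proof}

\begin{lem}\label{lem:tv}
Let $p/\log n\to\infty$, $p=o(n)$, $\nu=4\sqrt{\log n}$, and $\sigma=\epsilon=c_1\sqrt{p/n}$ for a small absolute constant $c_1>0$. With $v$ uniform on the unit sphere, the total variation distance between $\int P_{v,\epsilon}^n\,dv$ and $\int P_{v,0}^n\,dv$ tends to zero.
\end{lem}

\begin{proof}
Norms and inner products of functions are taken in $L_2(P_\circ)$. Let
\[
\Delta_v:=\ell_{v,\epsilon}-\ell_{v,0}=\frac\epsilon{1+\epsilon\bar c}\big(\chi(D)\cos(\nu T-\vartheta)-\bar c\big)\ell_{v,0}.
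\]
We have $\|\ell_{v,0}-1\|^2=(1-2\sigma^2)^{-1/2}-1\lesssim\sigma^2$ and $\|\Delta_v\|\lesssim\sigma$. Since both densities have mean one,
\begin{equation}\label{eq:chi}
\|\ell_{v,0}\|^2\vee\|\ell_{v,\epsilon}\|^2\le1+C\sigma^2.
\end{equation}

Next, let $T':=W^\top v'$. Integrating out $Y$ and $D$ gives
\[
|\langle\Delta_v,\Delta_{v'}\rangle|\lesssim\big|\E_\circ[\cos(\nu T-\vartheta)\cos(\nu T'-\vartheta)e^{\sigma^2TT'}]\big|+e^{-\nu^2/2}.
\]
If $|v^\top v'|\le1/2$, the weight $e^{\sigma^2TT'}$ turns the law of $(T,T')$ into a bounded multiple of a centered Gaussian law with covariance at least $I_2/4$. The characteristic function of that law at $(\pm\nu,\pm\nu)$ is at most $e^{-\nu^2/4}=n^{-4}$. Hence, for all $v$ and $v'$,
\begin{equation}\label{eq:overlap}
|\langle\Delta_v,\Delta_{v'}\rangle|\lesssim n^{-4}+1\{|v^\top v'|>1/2\}.
\end{equation}

Let $\Pi_i$ be the law of the sample when $v$ is uniform, the first $i$ observations follow $P_{v,\epsilon}$, and the others follow $P_{v,0}$. Let $Z_{-i}$ be the sample without observation $i$. The pair $(v,Z_{-i})$ has the same law in the constructions of $\Pi_i$ and $\Pi_{i-1}$. Let $v'$ be a conditionally independent draw from the posterior of $v$ given $Z_{-i}$. The density of $\Pi_i-\Pi_{i-1}$ is the marginal density of $Z_{-i}$ times the posterior mean of $\Delta_v(Z_i)$. By the Cauchy--Schwarz inequality,
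\[
\|\Pi_i-\Pi_{i-1}\|_{TV}^2\le\E\big[\|\E[\Delta_v\mid Z_{-i}]\|^2\big]=\E[\langle\Delta_v,\Delta_{v'}\rangle].
\]

It remains to bound the probability that $|v^\top v'|>1/2$. Suppose that $Z_{-i}$ were drawn from $P_\circ^{n-1}$ independently of $v$, with $v'$ generated from $Z_{-i}$ by the same rule. Then $v$ and $v'$ would be independent, and the probability would be at most $2e^{-q/8}$ by the spherical cap bound. The actual law of $(v,Z_{-i},v')$ has a density with respect to this one whose second moment is at most $(1+C\sigma^2)^n\le\exp(Cc_1^2p)$, by \eqref{eq:chi}. The Cauchy--Schwarz inequality bounds the actual probability by
\[
\big(2\exp(Cc_1^2p-q/8)\big)^{1/2}\le2e^{-p/20}
\]
for small $c_1$. Combining this with \eqref{eq:overlap} and summing over $i$, we obtain $\|\Pi_n-\Pi_0\|_{TV}\lesssim n(n^{-2}+e^{-p/40})\to0$.
\end{proof}

\end{document}
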